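# Gradient-Norm Memory Can Make the Extended Dai–Yuan Method with Monotone Backtracking Polynomially Slow on a Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Dai–Yuan method of Esmaeili, Rostami and Kimiaei remembers $N_1$ earlier gradient norms in its direction and $N_2$ earlier function values in its line search. We bound the number of iterations needed to bring the gradient norm below $\epsilon$ from the worst point of a fixed level set, for an Armijo constant $\gamma<1/2$ and a backtracking factor $\sigma$. If the search is monotone, $N_1\ge1$ and $2\sigma(1-\gamma)<1$, this number is $\Omega(\epsilon^{-4\lceil N_1/3\rceil})$ on one quadratic whose Hessian is arbitrarily close to the identity. The exponent rises to $4\lceil N_1/2\rceil$ if $\sigma\le1/4$, or if the parameters of the monotone method take their published values, in which case it equals 20. We prove a matching upper bound for all twice continuously differentiable strongly convex functions with Lipschitz gradient. On these functions, a nonmonotone search with weights bounded away from 0 and 1, as in the published experiments, needs only $O(\log(1/\epsilon))$ iterations. With a small constant weight $\nu$ and $\epsilon\le\nu$, our quadratic still forces $\Omega(\nu^{-N_1/(N_2+4)})$ iterations.

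*Mathematics Subject Classification.* Primary 90C30; Secondary 65K05, 90C60.

*Keywords.* Unconstrained optimization, Conjugate gradient method, Nonmonotone line search, Worst-case complexity, Lower bound.

## 1. Introduction

To solve the smooth problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

a spectral conjugate gradient method starts from $d_0:=-g_0$ and sets

$$x_{k+1}:=x_k+\alpha_kd_k,\qquad d_k:=-\theta_kg_k+\beta_kd_{k-1}.\tag{2}$$

**Notation:** Norms are Euclidean, $f_k:=f(x_k)$, $g_k:=\nabla f(x_k)$, $s_k:=x_{k+1}-x_k$ and $y_k:=g_{k+1}-g_k$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

Two classical parameters are

$$\beta_k^{FR}:=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\quad\text{(Fletcher–Reeves [7])},\qquad \beta_k^{DY}:=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}\quad\text{(Dai–Yuan [4])}.$$

Esmaeili, Rostami and Kimiaei [6] combined them in a method called NSCG. After a step that passes the line minimizer, NSCG enlarges the numerator of $\beta_k^{DY}$ using the largest recent gradient norm. After any other step it uses the modified Fletcher–Reeves direction of Zhang, Zhou and Li [13]. Its step-sizes satisfy the condition of [1], which lies between the Armijo rule and the nonmonotone rule of [8]. The main theorem of [6] asserts that $\liminf\|g_k\|=0$ and gives no rate. We ask which rate is possible and how it depends on the length of the memory.

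The closest earlier example is due to Powell [12]. He observed that the Fletcher–Reeves method with exact searches can keep a bad angle indefinitely on a quadratic. The bad direction has to be supplied from outside, since the standard start gives finite termination. Das Gupta et al. [5] and Kuruzov et al. [10] constructed strongly convex functions on which conjugate gradient methods with exact line or plane searches do no better than steepest descent. For nonmonotone searches, Dai [3] proved linear convergence on uniformly convex functions, and Cartis et al. [2] obtained the same order of complexity as for monotone searches. These two results assume gradient-related directions, which NSCG does not guarantee. We know of no earlier complexity bound for NSCG.

**Content.** We show that the gradient-norm memory creates bad angles from the standard start, on a quadratic with condition number arbitrarily close to 1. We also show that backtracking limits how bad they become. Table 1 lists the resulting worst-case iteration counts, up to constants, for $\gamma<1/2$. The lower bounds hold on one quadratic in $2N_1+2$ variables. The upper bounds hold for every $C^2$ strongly convex function with Lipschitz gradient.

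Table 1: Iterations needed to reach $\|g_k\|<\epsilon$. The lower bounds require $N_1\ge1$ and $2\sigma(1-\gamma)<1$.

| Line search and parameters | Lower bound | Upper bound |
|---|---|---|
| Monotone, $N_1\ge1$ | $\epsilon^{-4\lceil N_1/3\rceil}$ | $\epsilon^{-4\lceil N_1/2\rceil}$ |
| The same, with $\sigma\le1/4$ or with $\eta,\sigma,\gamma,N_1$ as in [6] | $\epsilon^{-4\lceil N_1/2\rceil}$ | $\epsilon^{-4\lceil N_1/2\rceil}$ |
| Monotone, with $N_1=0$ or $2\sigma(1-\gamma)>1$ | | $\log(1/\epsilon)$ |
| $N_2\ge1$, small constant weight $\nu\ge\epsilon$ | $\nu^{-N_1/(N_2+4)}$ | $\nu^{-N_1/N_2-1}\log(1/\epsilon)$ |

Section 2 recalls the method and derives a recursion for its directions. Section 3 constructs the quadratic, Section 4 proves the upper bounds, and Section 5 concludes.

## 2. The extended Dai–Yuan method

Fix $\eta,\sigma\in(0,1)$, $\gamma\in(0,1/2)$, integers $N_1,N_2\ge0$ and weights $\nu_k\in[\nu_{\min},\nu_{\max}]\subset[0,1)$. Put

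$$G_k:=\max_{0\le j\le\min\{k,N_1\}}\|g_{k-j}\|^2,\qquad \Gamma_k:=\eta G_k+(1-\eta)\|g_k\|^2,\qquad \Lambda_k:=\frac{G_k}{\|g_k\|^2},$$

$$F_k:=\max_{0\le j\le\min\{k,N_2\}}f_{k-j},\qquad R_k:=\nu_kF_k+(1-\nu_k)f_k.$$

Let $\mathcal I_1$ consist of the indices $k\ge1$ with $g_k^Td_{k-1}>0$. Let $\mathcal I_2$ consist of all other indices, including 0.

**Algorithm 1 (NSCG [6]).** For $k=0,1,\dots$, do the following until $\|g_k\|<\epsilon$.

1. Take $d_0=-g_0$. For $k\ge1$, compute $d_k$ from (2) with
$$(\theta_k,\beta_k):=\begin{cases}\big((1+\eta)\Lambda_k,\ \Gamma_k/d_{k-1}^Ty_{k-1}\big),&k\in\mathcal I_1,\\[2pt] \big(1+g_k^Td_{k-1}/\|g_{k-1}\|^2,\ \beta_k^{FR}\big),&k\in\mathcal I_2.\end{cases}\tag{3}$$
2. Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\sigma,\sigma^2,\dots\}$ satisfying
$$f(x_k+\alpha d_k)\le R_k+\gamma\alpha g_k^Td_k.\tag{4}$$

We use the longest windows permitted by formulas (12) and (18) of [6], whose pseudocode omits the increments of the window lengths. The search is *monotone* if $N_2=0$ or $\nu_{\max}=0$. Formulas (17) and (18) of [6] allow this case, although the input line of the pseudocode takes $N_2,\nu_{\min}>0$. The preferred setting in the experiments of [6] is $\eta=0.1$, $\sigma=0.5$, $\gamma=10^{-4}$, $N_1=N_2=10$ and $\nu_k\in[0.075,0.15]$.

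For indices with $g_k\ne0$, define

$$D_k:=-g_k^Td_k,\qquad p_k:=\frac{d_k}{D_k},\qquad \tau_k:=p_k^Ty_k,\qquad q_k:=\|g_k\|\,\|p_k\|.$$

Thus $1/q_k$ is the cosine of the angle between $d_k$ and $-g_k$. Since $g_{k+1}^Tp_k=\tau_k-1$, we have $k+1\in\mathcal I_1$ exactly when $\tau_k>1$. We call $k$ a *switch* if $k\in\mathcal I_2$ and $k-1\in\mathcal I_1$. Two switches are never adjacent. Finally, put $\bar\tau:=2(1-\gamma)\in(1,2)$.

**Lemma 2.1.** *We have $D_k\ge\eta\|g_k\|^2$. If $\Pi_k$ is the orthogonal projection onto $g_k^\perp$, then for $k\ge1$*

$$p_k=-\frac{g_k}{\|g_k\|^2}+m_k\Pi_kp_{k-1},\tag{5}$$

*where $m_k>0$ has the following properties.*

1. *If $k\in\mathcal I_2$, then $D_k=\|g_k\|^2$ and $m_k=D_{k-1}/\|g_{k-1}\|^2$. In particular, $m_k=1$ unless $k$ is a switch.*
2. *If $k\in\mathcal I_1$, then*
$$D_k=(1+\eta)G_k-\Gamma_k+\frac{\Gamma_k}{\tau_{k-1}},\qquad m_k=\frac{\Gamma_k}{\tau_{k-1}D_k}\le\frac1{1+\eta\tau_{k-1}}.$$
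3. *If $k$ is a switch, then $m_k\le2\Lambda_{k-1}$ and $m_{k-1}m_k\le\Lambda_{k-1}/\tau_{k-2}$.*

*Proof.* We argue by induction from $D_0=\|g_0\|^2$. The formulas for $D_k$ follow from (2), (3) and $d_{k-1}^Ty_{k-1}=\tau_{k-1}D_{k-1}$. On $\mathcal I_1$, the inequalities $\Gamma_k\le G_k$ and $\tau_{k-1}>1$ give

$$\eta G_k+\Gamma_k/\tau_{k-1}\le D_k\le(1+\eta)G_k.$$

Since $g_k^Tp_k=-1$ and $\Pi_kd_k=\beta_k\Pi_kd_{k-1}$, (5) holds with $m_k=\beta_kD_{k-1}/D_k$. Substitution gives the remaining claims. □

Only a switch can have $m_k>1$. If the gradient norm suddenly drops from order 1 to order $\delta$, then $\Lambda_k\asymp\delta^{-2}$ for $N_1$ iterations. Each switch following one of these iterations can multiply $q_k$ by a factor of order $\delta^{-2}$. Our example arranges many such switches and then preserves the resulting angle.

## 3. Lower bound on a quadratic function

In this section $f(x)=\frac12x^THx$ with $H$ positive definite, $N:=N_1\ge1$ and $\sigma\bar\tau<1$. Put

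$$E_k:=p_k^THp_k,\qquad T_k:=D_kE_k,$$

so that $\tau_k=\alpha_kT_k$. A trial step $\alpha$ with ratio $\tau:=\alpha T_k$ decreases $f$ by $\tau(2-\tau)/(2E_k)\le1/(2E_k)$. It satisfies (4) if and only if

$$\tau(\tau-\bar\tau)\le2E_k(R_k-f_k).\tag{6}$$

For positive numbers, write $a\equiv b$ if $a/b$ is an integer power of $\sigma$. If the search is monotone and $T_k>\bar\tau$, then $\tau_k$ is the unique number in $(\sigma\bar\tau,\bar\tau]$ with $\tau_k\equiv T_k$. Ratios in $U:=(\sigma\bar\tau,1)$ lead to $\mathcal I_2$, and ratios in $O:=(1,\bar\tau)$ lead to $\mathcal I_1$.

The first lemma is a counterpart of Powell's observation for inexact steps.

**Lemma 3.1.** *If $k,k+1\in\mathcal I_2$, then $|T_{k+1}-T_k|\le\|H\|$.*

*Proof.* By Lemma 2.1, $p_{k+1}=p_k-\tau_kg_{k+1}/\|g_{k+1}\|^2$. Also $\tau_kHp_k=E_ky_k$. Hence

$$T_{k+1}=E_k\big(\|g_{k+1}\|^2-2g_{k+1}^Ty_k\big)+\tau_k^2\frac{g_{k+1}^THg_{k+1}}{\|g_{k+1}\|^2}.$$

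The bracket equals $\|g_k\|^2-\|y_k\|^2$, so

$$T_{k+1}-T_k=\tau_k^2\left(\frac{g_{k+1}^THg_{k+1}}{\|g_{k+1}\|^2}-\frac{p_k^TH^2p_k}{p_k^THp_k}\right).$$

Both quotients lie in $(0,\|H\|]$, and $0<\tau_k\le1$. □

We shall place one switch every $P$ iterations. Set $P:=2$ if

$$\sigma\le\tfrac14,\qquad\text{or}\qquad(\eta,\sigma,\gamma)=(0.1,\,0.5,\,10^{-4})\ \text{ and }\ N_1\le10,\tag{7}$$

and set $P:=3$ otherwise. Put

$$J:=\lceil N/P\rceil,\qquad i_*:=1+P(J-1)\le N,\qquad S:=\{1,1+P,\dots,i_*\},\qquad\phi(u):=(1+u/\eta)^2.$$

The next lemma selects the ratios that the line search will be made to return.

**Lemma 3.2.** *There are numbers $u_0,\dots,u_{i_*}$, with $u_i\in U$ if $i+1\in S$ or $i=i_*$ and with $u_i\in O$ otherwise, such that*

$$u_{i+P}\equiv\frac{u_{i+P-1}^2\,\phi(u_i)\cdots\phi(u_{i+P-2})}{u_i}\qquad(i\in S,\ i<i_*).\tag{8}$$

*Proof.* Choose $u_0,u_{i_*}\in U$ and solve (8) backwards. An open interval whose endpoints have ratio greater than $1/\sigma$ meets every class of $\equiv$.

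*Case (i): $P=3$.* Fix $u_i\in O$. As $(u_{i+1},u_{i+2})$ ranges over $O\times U$, the right side of (8) fills an interval with endpoint ratio

$$\frac1{(\sigma\bar\tau)^2}\Big(\frac{\bar\tau+\eta}{1+\eta}\Big)^2>\frac{\bar\tau}{(\sigma\bar\tau)^2}>\frac1\sigma.$$

Here we used $(\bar\tau+\eta)^2-(1+\eta)^2\bar\tau=(\bar\tau-1)(\bar\tau-\eta^2)>0$.

*Case (ii): $\sigma\le1/4$.* Fix $u_i\in O$ and vary $u_{i+1}\in U$. The endpoint ratio is $(\sigma\bar\tau)^{-2}>1/\sigma$.

*Case (iii): the second alternative in (7).* Now $U=(0.9999,1)$, and at most four backward steps are needed. On $O$, the function $\phi(u)/u=100u+20+1/u$ increases from 121 to more than 220. For any $u_{i+1}\in U$ and $u_{i+2}\in(0.9999,1.7)$, the equation

$$\phi(u_i)/u_i=128\,u_{i+2}/u_{i+1}^2$$

therefore has a solution $u_i\in O$. It satisfies (8) and $u_i<1.29u_{i+2}-0.2$. Starting from $u_{i_*}<1$, the successive solutions are smaller than $1.09$, $1.21$, $1.37$ and $1.57$. Thus all four steps are possible. □

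We control the line search through the gradient norms stored in the memory. The coefficients of linear conjugate gradients can be prescribed by means of a tridiagonal matrix [9, 11]. We perturb that construction so that one matrix serves all accuracies and the branch tests hold strictly.

**Lemma 3.3.** *Let $0<\xi<1/2$, $A:=\operatorname{diag}(1+\xi,1+2\xi)$, $v\in\mathbb R^2$ and $\zeta>0$. Let $a_0,\dots,a_{N-1}>0$ satisfy $a_j/a_{j-1}\le\xi^2/64$. There are a diagonal matrix $H=H'\oplus A$ of order $2N+2$, with $\|H'-I\|\le\xi$, and starting points $x_0(\delta)$ with the following properties.*

1. *For small $\delta>0$, the first $N$ step-sizes equal 1, $g_j^Td_{j-1}<0$ for $0<j<N$, and $g_N^Td_{N-1}>0$.*
2. *As $\delta\to0$, we have $\|g_j\|^2\to a_j$ and $\tau_j\to1$ for $j<N$, and $g_N/\delta$ tends to a vector within distance $\zeta$ of $(0,v)$.*

*Proof.* Let $e_0,\dots,e_{N-1}$ be the standard basis of $\mathbb R^N$. Put

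$$\hat g_j:=\sqrt{a_j}\,e_j,\qquad\hat g_N:=0,\qquad\hat d_j:=-a_j\sum_{l\le j}\hat g_l/a_l.$$

Define $\hat H$ by $\hat H\hat d_j=\hat g_{j+1}-\hat g_j$. Let $b_j:=a_j/a_{j-1}$ and $b_0:=0$. Since $\hat g_j=-\hat d_j+b_j\hat d_{j-1}$, the matrix $\hat H$ is symmetric and tridiagonal, with diagonal entries $1+b_j$ and off-diagonal entries $-\sqrt{b_{j+1}}$. Its eigenvalues $\lambda_1,\dots,\lambda_N$ are therefore distinct and within $\xi/2$ of 1. The squared components $\omega_i$ of $\hat g_0$ in an orthonormal eigenbasis are positive.

For any symmetric $H$ and initial gradient $g_0$, consider the *formal run* that makes $N$ unit steps using the second line of (3), regardless of signs. For $(\hat H,\hat g_0)$ it produces $\hat g_j$ and $\hat d_j$, and $\hat g_{j+1}^T\hat d_j=0$.

In a formal run, $g_j$ and $d_j$ are polynomials of degree at most $j$ in $H$, applied to $g_0$. Let $\chi_l:=g_0^TH^lg_0$. By induction, the coefficients of the polynomials for $d_j$ and $g_{j+1}$ are rational functions of $\chi_0,\dots,\chi_{2j}$. They are smooth near the moment vector $\hat\chi\in\mathbb R^{2N}$ of $(\hat H,\hat g_0)$.

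Consequently $\psi_j:=g_{j+1}^Td_j$ depends only on $\chi_0,\dots,\chi_{2j+1}$. Its derivative in $\chi_{2j+1}$ is the square of the leading coefficient for $d_j$, which equals 1 at $\hat\chi$. The map $(\psi_0,\dots,\psi_{N-1})$ thus vanishes at $\hat\chi$ and has a surjective derivative there. Choose a direction $\dot\chi\in\mathbb R^{2N}$ along which $\psi_0,\dots,\psi_{N-2}$ have negative derivatives and $\psi_{N-1}$ has a positive derivative.

Let $r$ be the polynomial for $g_N$ at $\hat\chi$. Since $r(0)=1$ and $r(\hat H)\hat g_0=0$, its zeros are exactly the $\lambda_i$. Hence $\tilde v:=r(A)^{-1}v$ is defined. Put $V(\lambda):=(1,\lambda,\dots,\lambda^{2N-1})$. By Hermite interpolation, the vectors $V(\lambda_i)$ and $V'(\lambda_i)$ form a basis of $\mathbb R^{2N}$, so we can write

$$\dot\chi-(\tilde v^TA^l\tilde v)_{l=0}^{2N-1}=\sum_{i=1}^N\big(\kappa_iV(\lambda_i)+\kappa_i'V'(\lambda_i)\big).$$

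For a small fixed $t>0$, set

$$H:=\operatorname{diag}(\lambda_i)\oplus\operatorname{diag}(\lambda_i+t\kappa_i')\oplus A,$$

$$g_0(\delta):=\Big(\big(\sqrt{\omega_i+\delta^2(\kappa_i-1/t)}\big)_{i=1}^N,\ \big(\delta/\sqrt t\big)_{i=1}^N,\ \delta\tilde v\Big),\qquad x_0(\delta):=H^{-1}g_0(\delta).$$

The moment vector is $\hat\chi+\delta^2(\dot\chi+O(t))$. For small $t$ and then small $\delta$, the $\psi_j$ have the required signs. Moreover $\|g_j\|^2\to a_j$ and $\tau_j\to1<\bar\tau$. By (6) the unit steps are accepted, so the formal run is the actual run.

The polynomial for $g_N$ is $r+O(\delta^2)$. Therefore

$$g_N/\delta\to\Big(0,\ \big(r(\lambda_i+t\kappa_i')/\sqrt t\big)_{i=1}^N,\ v\Big)=(0,0,v)+O(\sqrt t).$$

Taking $t$ small enough finishes the proof. □

We can now prove the lower bound.

**Theorem 3.4.** *Suppose that $N_1\ge1$, $\gamma<1/2$ and $2\sigma(1-\gamma)<1$. Let $P=2$ if (7) holds and $P=3$ otherwise. For every $\varrho\in(0,1)$ and $\Delta>0$, there are a diagonal matrix $H$ of order $2N_1+2$, with $\|H-I\|\le\varrho$, and constants $c,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, and assume that the search is monotone or that*

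$$\nu_{\max}\le c\,\epsilon^{4\lceil N_2/P\rceil+2}.\tag{9}$$

*Then, for $f(x)=\frac12x^THx$ and a nonempty open set of starting points in $\{f\le\Delta\}$,*

$$\|g_k\|>\epsilon\qquad\text{for all }k\le c\,\epsilon^{-4\lceil N_1/P\rceil}.$$

*Proof.* We treat the monotone search first.

*Step 1: choice of the data.* Take the $u_i$ of Lemma 3.2. For $v:=(1,1)^T/\sqrt2$ and $A$ as in Lemma 3.3, put

$$h:=v^TAv,\qquad w:=v-\frac{u_0}hAv,\qquad z:=v-\frac{v^Tw}{\|w\|^2}w,\qquad B:=\frac{\|w\|^2z^TAz}{h^2}.$$

Since $v$ is not an eigenvector of $A$, we have $B>0$. The number $B$ is continuous in $\xi$. It tends to 0 with $\xi$, because $w\to(1-u_0)v\ne0$. We can therefore fix $\xi<\varrho/2$ with

$$u_0^2B\equiv u_1.\tag{10}$$

For $1<i<i_*$ with $i\notin S$, let $i'$ be the largest element of $S$ below $i$. Choose $a_0$ and these $a_i$ so that

$$(1+\eta)a_0h\equiv u_0,\qquad\frac{a_i(1+\eta/u_{i-1})\,u_{i'}}{\|w\|^2\phi(u_{i'})\cdots\phi(u_{i-1})}\equiv u_i.\tag{11}$$

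The remaining $a_i$ are free. Multiplying by powers of $\sigma$, we arrange that $a_0<\Delta$ and $a_j/a_{j-1}\le\xi^2/64$.

Apply Lemma 3.3 and let $\delta\to0$ through values with $\delta^2\equiv1$. Then $f_0\le\|g_0\|^2<\Delta$ for small $\delta$. We pad $v,w,z$ with zeros. The symbol $\approx$ means that the relative error can be made arbitrarily small by choosing first $\zeta$ and then $\delta$ small. It is used only finitely many times, and after Step 3 we fix $\zeta$, and with it $H$.

*Step 2: the first switch.* We have $N\in\mathcal I_1$, $G_N\to a_0$ and $\tau_{N-1}\to1$. The vector $p_{N-1}$ is bounded, since $E_{N-1}\to1/a_{N-1}$. Lemma 2.1 gives

$$D_N\approx(1+\eta)a_0,\qquad p_N\approx-v/\delta,\qquad T_N\approx(1+\eta)a_0h/\delta^2.$$

By (11), $\tau_N\approx u_0\in U$. Hence $N+1$ is a switch, and

$$g_{N+1}=g_N+\frac{\tau_N}{E_N}Hp_N\approx\delta w,\qquad m_{N+1}\approx\frac{T_N}h,\qquad p_{N+1}\approx-\frac{T_N}{h\delta}z.$$

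It follows that $T_{N+1}\approx T_N^2B$, and (10) yields $\tau_{N+1}\approx u_1$.

*Step 3: the remaining switches.* We show by induction on $i=1,\dots,i_*$ that

$$g_{N+i}\approx\delta w,\qquad\|p_{N+i}\|\ge c\delta^{-3},\qquad\tau_{N+i}\approx u_i.\tag{12}$$

Let $i\ge2$ and $k=N+i$. By the induction hypothesis, $k$ is a switch if $i\in S$, and $k\in\mathcal I_1$ otherwise. We have $\|s_{k-1}\|\le C/\|p_{k-1}\|=O(\delta^3)$, so $g_k\approx\delta w$. Moreover $\Pi_kp_{k-1}=p_{k-1}+O(1/\delta)$. In both cases below $m_k$ is bounded away from 0, so (5) gives $p_k\approx m_kp_{k-1}$ and $E_k\approx m_k^2E_{k-1}$.

If $i\notin S$, then $i\le N-1$ and $G_k\to a_i$. Lemma 2.1 gives $D_k\approx a_i(1+\eta/u_{i-1})$ and $m_k^2\approx1/\phi(u_{i-1})$. Therefore

$$E_k\approx\frac{T_{N+i'}}{\delta^2\|w\|^2\phi(u_{i'})\cdots\phi(u_{i-1})}.\tag{13}$$

Thus $T_k=D_kE_k\to\infty$, and (11) yields $\tau_k\approx u_i$.

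If $i\in S$, then $D_k\approx\delta^2\|w\|^2$ and $m_k\approx D_{k-1}/(\delta^2\|w\|^2)\asymp\delta^{-2}$. Using (13) at $k-1$, we obtain

$$T_k\approx\frac{T_{k-1}^2}{\delta^2\|w\|^2E_{k-1}}\approx\frac{T_{k-1}^2\,\phi(u_{i-P})\cdots\phi(u_{i-2})}{T_{k-P}}.$$

Again $T_k\to\infty$, and (8) yields $\tau_k\approx u_i$. This proves (12).

Let $J_k$ be the number of switches up to and including $k$, and let $k_*:=N+i_*$. We have shown that

$$E_k\asymp1\quad(k<N),\qquad E_k\asymp\delta^{-2-4J_k}\quad(N\le k\le k_*).\tag{14}$$

*Step 4: stagnation.* We have $k_*\in\mathcal I_2$, $\tau_{k_*}\approx u_{i_*}\in U$ and $\alpha:=\alpha_{k_*}\asymp\delta^{4J}$. While the indices stay in $\mathcal I_2$, Lemma 3.1 shows that $\alpha T_k$ changes by at most $2\alpha$ per step. While $\alpha T_k\in U$, the search returns $\alpha$ and the next index is in $\mathcal I_2$. By induction, $\alpha T_k$ stays in a fixed compact subinterval of $U$ for $0\le k-k_*\le c/\alpha$.

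Each of these steps satisfies

$$f_k-f_{k+1}\le\frac{\|g_k\|^2}{2T_k}\le C\alpha f_k.$$

After decreasing $c$, we have $f_k\ge f_{k_*}/2$ throughout this range. Hence $\|g_k\|\asymp\delta$ there, and (14) remains valid. Choosing an admissible $\delta\asymp\epsilon$ with a large enough ratio $\delta/\epsilon$ proves the claim for $x_0(\delta)$.

*Step 5: nonmonotone searches.* Along this run, $0<f_j-f_{j+1}\le1/(2E_j)$. Any $N_2$ consecutive indices contain at most $\lceil N_2/P\rceil$ switches. By (14),

$$E_k(R_k-f_k)\le C\nu_{\max}\,\delta^{-2-4\lceil N_2/P\rceil}.$$

Every ratio rejected by the monotone search exceeds $\bar\tau$ by a fixed amount. By (6), it is still rejected under (9) when $c$ is small, and accepted ratios remain accepted. The run is therefore unchanged.

Finally, all of the finitely many branch and acceptance tests are decided strictly. The conclusion thus holds on a neighbourhood of $x_0(\delta)$. □

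**Remark 3.5.** The proof of Theorem 3.6 in [6] uses the inequality $\|p_k\|^2\le\sum_{j\le k}\|g_j\|^{-2}$. Its derivation replaces $\|g_{k-1}\|^2$ by $D_{k-1}$, which is not valid at a switch. At $k=N+1$ in our example, the two sides have orders $\delta^{-6}$ and $\delta^{-2}$. The next section does not use that theorem.

## 4. Convergence theory

We make the following assumptions.

**(H1)** $f$ is twice continuously differentiable, has a positive definite Hessian everywhere, and attains its minimum, which we normalize to 0.

**(H2)** The gradient of $f$ is Lipschitz continuous with constant $L$.

They hold for every $C^2$ strongly convex function with Lipschitz gradient. They also hold for the smoothed compressive sensing objective (33) of [6] when its smoothing parameter is fixed.

Fix $\Delta>0$. The level set $\mathcal L:=\{f\le\Delta\}$ is compact and convex. For some $\mu>0$, we have $\nabla^2f\succeq\mu I$ and $2\mu f\le\|\nabla f\|^2\le2Lf$ on $\mathcal L$. Since $f_{k+1}\le R_k\le F_k$, the sequence $F_k$ is nonincreasing, and a run started in $\mathcal L$ stays there.

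For $0<\epsilon<1/2$, let $K(\epsilon)$ be the supremum over $x_0\in\mathcal L$ of the number of iterations of Algorithm 1. Constants may depend on $f,\Delta,\eta,\sigma,\gamma,N_1,N_2$, but not on $x_0$, $k$, $\epsilon$ or the weights. We shall use the identity

$$\tau_k=\bar h_k\|s_k\|\,\|p_k\|,\qquad\bar h_k:=\frac{s_k^Ty_k}{\|s_k\|^2}\in[\mu,L].\tag{15}$$

**Lemma 4.1.** *Suppose that (H1) and (H2) hold. Then:*

1. *$\|s_k\|\ge c/\|p_k\|$ and $f_{k+1}\le R_k-cf_k/q_k^2$.*
2. *$\|s_k\|^2\ge c\min\{\|g_k\|^2,R_k-f_k\}$.*
3. *If $k+1$ is not a switch, then $\|p_{k+1}\|\le1/\|g_{k+1}\|+C/\|s_k\|$.*
4. *If $Q$ is large enough and $q_k,q_{k+1}\ge Q$, then $\|s_k\|\le C\|g_k\|/Q$, with $C$ independent of $Q$.*

*Proof.* If $\alpha_k=1$, then $\|s_k\|\ge D_k/\|g_k\|\ge\eta\|g_k\|\ge\eta/\|p_k\|$. Otherwise a step of length $\ell=\|s_k\|/\sigma$ was rejected, and (H2) gives

$$\tfrac12L\ell^2>R_k-f_k+(1-\gamma)\ell/\|p_k\|.$$

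Since $\alpha_kD_k=\|s_k\|/\|p_k\|$, parts 1 and 2 follow.

If $k+1$ is not a switch, Lemma 2.1 gives $m_{k+1}\tau_k\le1/\eta$. Part 3 now follows from (5) and (15).

In part 4, if $k+1\in\mathcal I_2$, then $\tau_k\le1$ and (15) gives the claim. Otherwise part 3 gives $Q\le1+CL+C\|g_k\|/\|s_k\|$, which suffices for large $Q$. □

Once the angle has been bad for a whole memory window, it cannot become much worse. The reason is that the trial step-sizes are discrete, so that gradual growth of $q_k$ must at some point cause an overshoot.

**Lemma 4.2.** *Suppose that (H1) and (H2) hold. There are constants $Q>1$ and $C$ such that, if $N_1\le i\le k$ and $q_j\ge Q$ for $i-N_1\le j\le k$, then $q_k\le Cq_i$.*

*Proof.* Put $b:=\min\{\eta,(\bar\tau-1)/4\}$ and choose $\zeta>0$ with $(1+\zeta)^4\le(1+4b)/(1+3b)$. Define

$$h_j:=\frac{d_j^T\nabla^2f(x_j)d_j}{\|d_j\|^2},\qquad X_j:=h_jq_j^2.$$

For $i-N_1\le j<k$, Lemma 4.1(4) gives $\|s_j\|=O(\|g_j\|/Q)$, and so $\|g_{j+1}\|/\|g_j\|=1+O(1/Q)$. Both $d_j$ and $d_{j+1}$ then make an angle $O(1/Q)$ with $g_{j+1}^\perp$. By (5), their projections onto that hyperplane have the same direction, so the angle between them is $O(1/Q)$.

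The Hessian is uniformly continuous on a compact neighbourhood of $\mathcal L$. Also, (5) gives $q_{j+1}^2-1\le m_{j+1}^2q_j^2\|g_{j+1}\|^2/\|g_j\|^2$. Thus, for large $Q$ and $i\le j<k$,

$$\Lambda_j\le1+\zeta,\qquad\bar h_j\ge\frac{h_j}{1+\zeta},\qquad X_{j+1}\le(1+\zeta)m_{j+1}^2X_j.\tag{16}$$

In particular, $X_{j+1}\le X_j/(1+\eta)$ whenever $j+1\in\mathcal I_1$. It remains to bound $X_j$ on $\mathcal I_2\cap[i,k]$, which we may assume is nonempty.

Let $j<j'$ be consecutive elements of this set. If $j'=j+1$, then $X_{j'}\le(1+\zeta)X_j$. Otherwise Lemma 2.1(3) and (16) give

$$X_{j'}\le(1+\zeta)^4X_{j'-2}/\tau_{j'-2}^2,\qquad\tau_{j'-2}>1.$$

If $j'>j+2$, we also have $X_{j'-2}\le X_j/(1+\eta)$. Altogether,

$$X_{j'}\le(1+\zeta)^4X_j,\qquad\text{and}\qquad X_{j'}\le X_j\ \text{ if }\ \tau_j\ge1+b.\tag{17}$$

Suppose that $\alpha X_j\in[1+2b,1+3b]$ for some $\alpha\in\{1,\sigma,\sigma^2,\dots\}$. Since $j\in\mathcal I_2$, we have $D_j=\|g_j\|^2$ and $\|d_j\|=q_j\|g_j\|$. The trial step $\alpha d_j$ therefore has length $O(1/Q)$. For large $Q$, Taylor's formula gives

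$$f(x_j+\alpha d_j)\le f_j-\alpha D_j\big(1-\tfrac12(1+\zeta)\alpha X_j\big)\le f_j-\gamma\alpha D_j.$$

Hence $\alpha_j\ge\alpha$ and $\tau_j=\bar h_j\alpha_jq_j^2\ge1+b$. By (17), $X_{j'}\le X_j$.

Let $j_0$ be the first element of $\mathcal I_2\cap[i,k]$. By (16) and Lemma 2.1(3), $X_{j_0}\le CX_i$. Take the largest $\alpha\in\{1,\sigma,\sigma^2,\dots\}$ with $\alpha X_{j_0}\le1+3b$. For large $Q$ we have $\alpha<1$, and so $(1+3b)/\alpha\le X_{j_0}/\sigma$.

The inequality $\alpha X_j\le1+3b$ passes from $j$ to $j'$. This follows from (17) if $\alpha X_j<1+2b$, and from $X_{j'}\le X_j$ otherwise. We conclude that $X_k\le CX_i$. □

We now obtain the upper bounds.

**Theorem 4.3.** *Suppose that (H1) and (H2) hold and $\gamma<1/2$.*

1. *If the search is monotone and $N_1\ge1$, then $K(\epsilon)\le C\epsilon^{-4\lceil N_1/2\rceil}$.*
2. *If the search is monotone, and $N_1=0$ or $2\sigma(1-\gamma)>1$, then $K(\epsilon)\le C\log(1/\epsilon)$.*
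3. *If $N_2\ge1$ and $0<\nu_{\min}\le\nu_{\max}<1$, then*
$$K(\epsilon)\le C(1-\nu_{\max})^{-2}\,\nu_{\min}^{-\lfloor N_1/N_2\rfloor-1}\log(1/\epsilon).$$

*Proof.* Fix $Q$ as in Lemma 4.2. For a given $k$, let $k_0\le k$ be the last index with $q_{k_0}<Q$. It exists because $q_0=1$.

*Part 1.* Monotonicity, the relation $\|g_j\|^2\asymp f_j$ and (5) give

$$\Lambda_j\le Cf_{\max\{j-N_1,0\}}/f_j,\qquad q_{j+1}\le C\max\{1,m_{j+1}\}\,q_j.\tag{18}$$

Put $i:=\min\{k,k_0+N_1+1\}$ and $M:=\lceil N_1/2\rceil$. By Lemmas 2.1 and 4.2,

$$q_k\le Cq_i\le C\prod_j\Lambda_j,\tag{19}$$

where $j$ runs over the indices in $[k_0,i-1]$ for which $j+1$ is a switch.

Each factor is at most $C/f_k$, and no two of these indices are adjacent. There are at most $M$ factors, unless $N_1$ is even and the indices are $k_0,k_0+2,\dots,k_0+N_1$. In that case there are $M+1$ factors, but (18) gives

$$\Lambda_{k_0}\Lambda_{k_0+N_1}\le\frac C{f_{k_0}}\cdot\frac{f_{k_0}}{f_k}=\frac C{f_k}.$$

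Hence $q_k\le Cf_k^{-M}$ in all cases. Lemma 4.1(1) yields $f_{k+1}\le f_k-cf_k^{2M+1}$, and so $f_{k+1}^{-2M}\ge f_k^{-2M}+c$. Thus $\|g_k\|\le Ck^{-1/(4M)}$.

*Part 2.* If $N_1=0$, then $\Lambda_j=1$ and (19) gives $q_k\le C$. Lemma 4.1(1) then gives $f_{k+1}\le(1-c)f_k$.

Now let $\sigma\bar\tau>1$, and enlarge $Q$ as needed. Suppose that $q_k\ge Q$. Monotonicity and strong convexity on $\mathcal L$ give

$$\|s_k\|\le\frac{2\|g_k\|}{\mu q_k}<\eta\|g_k\|\le\|d_k\|.$$

So the trial step $s_k/\sigma$, of length $O(1/Q)$, was rejected. Taylor's formula and (15) give $\tau_k\ge(1-o(1))\sigma\bar\tau>1$, where $o(1)\to0$ uniformly as $Q\to\infty$. Thus $k+1\in\mathcal I_1$, and (5) yields $q_{k+1}\le q_k/(1+\eta/2)$.

Call $j$ *good* if $q_j<Q$. By (18), a good index has $q_{j+1}\le C\Lambda_j$. It is therefore followed by at most $C(1+\log\Lambda_j)$ consecutive indices that are not good. Each good index reduces $f$ by a fixed factor, so there are $O(\log(1/\epsilon))$ of them before termination. Finally, as long as $\|g_k\|\ge\epsilon$,

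$$\sum_{j\le k}\log\frac{f_{\max\{j-N_1,0\}}}{f_j}\le N_1\log\frac{f_0}{f_k}\le C\log(1/\epsilon).$$

Together with (18), this bounds the total number of indices.

*Part 3.* Put $\nu:=\nu_{\min}$ and $W:=\lfloor N_1/N_2\rfloor+1=\lceil(N_1+1)/N_2\rceil$. We claim that

$$q_k\le C\nu^{-W/2}\qquad\text{whenever $k$ is not a switch}.\tag{20}$$

At least one of $k_0+N_1+1$ and $k_0+N_1+2$ is not a switch. By Lemma 4.2 we may therefore assume that $k_0<k\le k_0+N_1+2$. Lemma 4.1(4) then gives $\|g_j\|\asymp\bar g:=\|g_{k_0+1}\|$ for $k_0<j\le k$.

Put $\ell_j:=\min\{\|s_j\|,\bar g\}$. Since $q_{k_0}<Q$, Lemma 4.1(1) gives $\bar g\le\|g_{k_0}\|+L\|s_{k_0}\|\le C\|s_{k_0}\|$. Hence $\ell_{k_0}\ge c\bar g$. Lemma 4.1(3) gives $q_k\le C\bar g/\ell_{k-1}$. So (20) follows from at most $W$ applications of

$$\ell_{j'}\ge c\sqrt\nu\,\ell_j\qquad\big(k_0\le j<j'\le\min\{j+N_2,k-1\}\big).\tag{21}$$

To prove (21), take a large constant $Z$ and let $l\in[j,j']$ maximize $Z^l\ell_l$. Then $\ell_l\ge Z^{-N_2}\ell_j$, which settles the case $l=j'$. Otherwise $\|s_i\|=\ell_i\le\ell_l/Z$ for $l<i\le j'$.

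If $l+1$ were not a switch, parts 1 and 3 of Lemma 4.1 would give $\|s_{l+1}\|\ge c\ell_l$, which is impossible for large $Z$. Hence $g_{l+1}^Ts_l\le0$ and $f_l-f_{l+1}\ge\mu\ell_l^2/2$. Each later step before $j'$ raises $f$ by at most $L\ell_l^2/(2Z^2)$. For large $Z$, it follows that

$$R_{j'}-f_{j'}\ge\nu(f_l-f_{j'})\ge\nu\mu\ell_l^2/4.$$

Lemma 4.1(2) now proves (21), and hence (20).

Put $\vartheta:=c(1-\nu_{\max})\nu^W$ with $c$ small. If $k$ is not a switch, then (20) and Lemma 4.1(1) give

$$f_{k+1}\le\nu_kF_k+(1-\nu_k-\vartheta)f_k\le(1-\vartheta)F_k.$$

If $k$ is a switch, this estimate applies to $k-1$, and so

$$f_{k+1}\le\nu_kF_{k-1}+(1-\nu_k)(1-\vartheta)F_{k-1}.$$

In both cases $f_{k+1}\le(1-(1-\nu_{\max})\vartheta)F_{k-1}$ for $k\ge1$. Therefore $F_{k+N_2+2}\le(1-(1-\nu_{\max})\vartheta)F_k$, which proves the bound. □

**Corollary 4.4.** *Under the parameter assumptions of Theorem 3.4, let $f$ be the quadratic constructed there.*

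1. *If the search is monotone and (7) holds, then $K(\epsilon)\asymp\epsilon^{-4\lceil N_1/2\rceil}$ as $\epsilon\to0$.*
2. *If $N_2\ge1$, $\nu_k=\nu$ for all $k$, $\nu$ is small enough and $0<\epsilon\le\nu$, then*
$$c\,\nu^{-N_1/(N_2+4)}\le K(\epsilon)\le C\,\nu^{-N_1/N_2-1}\log(1/\epsilon).$$

*Proof.* Part 1 and the upper bound in part 2 follow from Theorems 3.4 and 4.3. For the remaining bound, apply Theorem 3.4 with the accuracy $\epsilon'$ that makes (9) an equality. For small $\nu$ we have $\epsilon\le\epsilon'\le\epsilon_0$, so $K(\epsilon)\ge K(\epsilon')$. The resulting exponent of $1/\nu$ is

$$\frac{4\lceil N_1/P\rceil}{4\lceil N_2/P\rceil+2}\ge\frac{N_1}{N_2+4}.\qquad\square$$

## 5. Conclusion

With a monotone search, $\gamma<1/2$ and $2\sigma(1-\gamma)<1$, the gradient-norm memory turns a logarithmic iteration count into a polynomial one whose degree is proportional to the length of the memory. For the values of $\eta,\sigma,\gamma,N_1$ preferred in [6], the exact worst-case order is $\epsilon^{-20}$. The starting points that attain it depend on $\epsilon$, so the result does not describe typical runs.

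The nonmonotone search used in the experiments of [6] restores a logarithmic count under (H1) and (H2). For small weights, the remaining cost is governed by the ratio of the two memory lengths. We have not determined the exact exponent of $\nu$, or the exact exponent of $\epsilon$ for all parameters outside (7).
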